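# SIMULTANEOUS CONSISTENCY IN INVARIANT NORMS AND ITS PRICE FOR REGRESSION BASED ON BIASED DATA

Claude

*Autonomous unpublished manuscript*

When the smoothness of a regression function is unknown, one would like a single estimator to converge in every space that contains the function. We study this requirement for biased data. The response is bounded, the regression function is supported in a cube, and the weight and the design density on the cube are known and bounded above and below. We allow all Banach spaces in which Schwartz functions are dense, dilations are bounded, and rigid motions and mass-preserving expansions are uniformly bounded. One wavelet estimator is consistent in all such spaces that contain the regression function. Its $L^p$ risk on balls of $B^s_{q,\infty}$ ($1\le p,q\le\infty$, $s>d/q$) is at most $n^{-\alpha}$ up to a logarithmic factor, where
$$\alpha=\min\Big\{\frac{s}{2s+2d},\ \frac{s-d/q+d/p}{2(s-d/q)+3d}\Big\}.$$
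If the response can take both signs, no estimator with this consistency property has a larger exponent. The property is then incompatible with the classical minimax rates.

*AMS 2020 Subject Classification:* 62G08, 62G20, 42C40, 46E35.

*Key words:* consistency, biased data, wavelets, invariant Banach spaces, minimax rates.

## 1. INTRODUCTION

Let $(U,V)$ be an unobserved random vector in $\mathbb R^d\times\mathbb R$ with unknown density $g$. The data are independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ drawn from
$$f(x,y)=\frac{\omega(x,y)g(x,y)}{\mu},\qquad \mu=\mathbb E\,\omega(U,V),\tag{1}$$
and the target is $r(x)=\mathbb E(\rho(V)\mid U=x)$. The weight $\omega$, the function $\rho$ and the density $h$ of $U$ are known. We put $r=0$ where $h=0$, write $Q=[0,1]^d$, and assume throughout:

**(A)** $\rho$ is bounded, $\omega$ lies between two positive constants, so does $h$ on $Q$, and $r$ vanishes outside $Q$.

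Such data occur whenever the chance of recording a unit depends on its values. Ordinary random design regression is the case $\omega\equiv1$.

For $r$ in a Besov ball, wavelet estimators in this model were analysed by Chesneau and Shirazi [4] and by Kou and Liu [12, 13]. With $s'=s-d/q>0$, the classical minimax exponent for $L^p$ loss over $B^s_{q,\infty}$ is
$$\min\Big\{\frac{s}{2s+d},\ \frac{s'+d/p}{2s'+d}\Big\};\tag{2}$$
see Donoho, Johnstone, Kerkyacharian and Picard [7]. Guo and Kou [10] observed that smoothness is seldom known in practice, and studied mean consistency without it. They used one resolution level for $L^p$ with $p<\infty$ and another for the uniform norm. Related results for densities are due to Geng and Wang [9] and to Liu and Xu [14].

If the smoothness is unknown, then so are the norms in which convergence can be expected. An estimator should converge uniformly if $r$ is continuous, with its gradient if $r$ is in $W^{1,1}$, in the Wiener algebra if $r$ has an integrable Fourier transform, and so on.

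The closest earlier result that we know is due to Donoho [6]. In Gaussian regression, soft thresholding is with high probability at least as smooth as the target, in the Besov and Triebel–Lizorkin spaces for which the chosen wavelets are an unconditional basis. It pays only a logarithmic factor in risk. Simultaneous adaptation for a range of losses is treated in [7] and by Schmidt-Hieber [17]. Donoho's argument is tied to a basis, and even $L^1$ and $C_0$ have no unconditional basis. We describe the spaces by their symmetries instead.

*Definition.* A Banach space $B$, with continuous embeddings $\mathcal S(\mathbb R^d)\subset B\subset\mathcal S'(\mathbb R^d)$ and with $\mathcal S$ dense, is *admissible* if for some $\kappa\ge1$
$$\|t^du(tR\,\cdot+y)\|_B\le\kappa\max(1,t)^\kappa\|u\|_B\qquad(u\in B,\ t>0,\ R\in O(d),\ y\in\mathbb R^d).\tag{3}$$
A sequence of estimators $\widetilde r_n$ is *simultaneously consistent* if $\|\widetilde r_n-r\|_B\to0$ in probability for every $g$ satisfying (A) and every admissible $B$ containing $r$.

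Thus moving, rotating or spreading out a function increases its norm by at most a fixed factor, and compressing it is a bounded operation. The closure of $\mathcal S$ in each of the following spaces is admissible:

- $L^p$, and any rearrangement invariant Banach function space;
- the Sobolev spaces $W^{m,p}$, $m\ge0$, including $p=1$ and $p=\infty$;
- the Banach Besov and Triebel–Lizorkin spaces of positive smoothness, and the Morrey spaces;
- the spaces with norm $\|(1+|\xi|)^s\mathcal Fu\|_p$, $s\ge0$, where $\mathcal F$ is the Fourier transform.

Simultaneous consistency alone can be obtained from a resolution that grows more slowly than every power of $n$, but then all polynomial rates are lost. This paper determines how much accuracy must be given up. Put
$$\alpha=\min\Big\{\frac{s}{2s+2d},\ \frac{s'+d/p}{2s'+3d}\Big\}.\tag{4}$$
Theorems 1 and 2 give one simultaneously consistent wavelet estimator whose risk is $O(n^{-\alpha}\ln^3n)$ for all $1\le p,q\le\infty$ and $s>d/q$. When $\rho$ takes both signs, Theorem 3 shows that no simultaneously consistent estimator has maximal risk $o(n^{-\alpha}\ln^{-3}n)$, even along a subsequence. So the term $d$ in the denominators of (2) becomes $2d$ in the dense zone and $3d$ in the sparse zone. Theorem 4 shows, under the same sign condition, that no polynomial rate survives if only translation invariance is asked of the spaces. The exact logarithmic factor is left open.

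## 2. WAVELETS AND TWO LEMMAS

All functions of $x$ are real. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$ and of the resolution level, and $a\sim b$ if also $b\lesssim a$.

Let $\varphi\in\mathcal S$ be the tensor product Meyer scaling function [15]. As in Coifman and Donoho [5], we average its projection kernel over shifts:
$$\int_Q\sum_{k\in\mathbb Z^d}\varphi(x+z-k)\varphi(y+z-k)\,dz=\Phi(x-y),\qquad\mathcal F\Phi=|\mathcal F\varphi|^2 .$$
The function $\mathcal F\Phi$ equals $1$ for $|\xi|_\infty\le2\pi/3$ and vanishes for $|\xi|_\infty\ge4\pi/3$. Put $\Phi_j=2^{jd}\Phi(2^j\cdot)$ and $\Delta_j=\Phi_j-\Phi_{j-1}$. Then $\Phi_i*\Phi_j=\Phi_j$ for $i>j$, and $\mathcal F\Delta_j$ is supported in
$$A_j=\{2^j\le|\xi|\le5\sqrt d\,2^j\}.$$
We norm $B^s_{q,\infty}$ by $\|u\|_{s,q}=\|\Phi*u\|_q+\sup_{j\ge1}2^{js}\|\Delta_j*u\|_q$.

Three standard facts will be used. First, let $Q'=[-1,2]^d$, and let $\varepsilon_j$ be the sum of the $L^1$ and $L^\infty$ norms of $\Phi_j1_{\{|x|>1\}}$. Then $\varepsilon_j>0$, and $\varepsilon_j=O(2^{-jM})$ for every $M$. For a finite signed measure $\sigma$ on $Q$,
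$$\|\Phi_j*\sigma\|_{L^p(\mathbb R^d\setminus Q')}\le\varepsilon_j|\sigma|(Q)\qquad(1\le p\le\infty).\tag{5}$$
Second, Nikolskii's inequality gives
$$\|\Delta_j*u\|_p\lesssim2^{jd(1/\gamma-1/p)}\|\Delta_j*u\|_\gamma\qquad(1\le\gamma\le p\le\infty).\tag{6}$$
Third, let $N\ge1$, and suppose that the derivatives of $v$ of each order $l\le s+1$ have $L^q$ norm at most $MN^l$. Since all moments of $\Delta_j$ vanish,
$$\|v\|_{s,q}\lesssim MN^s.\tag{7}$$

**LEMMA 2.1.** *Let $B$ be admissible, $u\in B$ and $\phi\in\mathcal S$. Then*
$$\|\phi*u\|_B\le\kappa\|\phi\|_1\|u\|_B,\qquad\lim_{j\to\infty}\|\Phi_j*u-u\|_B=0,\qquad\|\Phi_j\|_B\le C_B2^{jC_B}.$$

*Proof.* Translations are uniformly bounded on $B$ and strongly continuous on its dense subspace $\mathcal S$. Hence they are strongly continuous on $B$, and $\phi*u$ is the Bochner integral $\int\phi(y)u(\cdot-y)\,dy$. This gives the first two claims. The third follows from the continuity of the embedding $\mathcal S\subset B$. □

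The next lemma bounds a smoothed measure, in every admissible norm, by one frequency band of another function. It rests on Calderón's reproducing formula [3]. Write $w_{t,R}=t^dw(tR\,\cdot)$ and $I_j=[2^{-j}/(5\sqrt d),\,5\sqrt d]$, and let $dR$ be the Haar probability measure on $O(d)$. Define the seminorm
$$F_{j,w}(\sigma)=\int_{I_j}\int_{O(d)}\|\sigma*w_{t,R}\|_1\,dR\,\frac{dt}t .$$

**LEMMA 2.2.** *Let $j\ge1$, let $\phi\in\mathcal S$ have Fourier transform supported in $A_j$, and let $w\in L^2$ have compact support. For every finite signed measure $\sigma$ on $Q$ and every admissible $B$,*
$$|\langle\phi,w\rangle|\;\|(\Phi_j-\Phi_0)*\sigma\|_B\le C\,2^{jd}F_{j,w}(\sigma)\,\|\phi\|_B ,$$
*where $C$ depends only on $d$, $\Phi$ and $\kappa$.*

*Proof.* Put $u=(\Phi_j-\Phi_0)*\sigma\in\mathcal S$, and define $v$ by $\mathcal Fv(\xi)=|2^{-j}\xi|^d\mathcal F\phi(\xi)$. Then $v$ is the convolution of $\phi$ with a Schwartz function whose $L^1$ norm does not depend on $j$. So $\|v\|_B\lesssim\|\phi\|_B$.

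For $\xi\ne0$, polar coordinates and Plancherel's identity give
$$\int_0^\infty\!\!\int_{O(d)}\big(\mathcal Fv\,\overline{\mathcal Fw}\big)(R\xi/t)\,dR\,\frac{dt}t=\frac1{|S^{d-1}|}\int\frac{\mathcal Fv(\eta)\overline{\mathcal Fw(\eta)}}{|\eta|^d}\,d\eta=c_d2^{-jd}\langle\phi,w\rangle$$
with $c_d>0$. On the support of $\mathcal Fu$ we have $1\le|\xi|\le5\sqrt d\,2^j$, so only $t\in I_j$ contributes there. Consequently
$$c_d2^{-jd}\langle\phi,w\rangle\,u=\int_{I_j}\int_{O(d)}(u*w_{t,-R})*v_{t,R}\,dR\,\frac{dt}t .$$
The integrand is continuous with values in $B$. By Lemma 2.1 and (3), its norm is at most $C\|\sigma*w_{t,-R}\|_1\|\phi\|_B$. Integrating, and using the invariance of $dR$ under $R\mapsto-R$, proves the lemma. □

## 3. WAVELET ESTIMATOR AND UPPER BOUNDS

From now on $\lambda=\ln n$, and $n$ is large. With the weights of [4, 10], define
$$\widehat\sigma_n=\frac{\widehat\mu_n}n\sum_{i=1}^n\frac{\rho(Y_i)1_Q(X_i)}{\omega(X_i,Y_i)h(X_i)}\,\delta_{X_i},\qquad\widehat\mu_n=\Big[\frac1n\sum_{i=1}^n\frac1{\omega(X_i,Y_i)}\Big]^{-1}.$$
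Let $j_0$ be the least $j\ge1$ such that $\varepsilon_i\le1/n$ for all $i\ge j$. Then $j_0\to\infty$ and $2^{j_0}=n^{o(1)}$. Let $j_1$ be the largest $j$ with $2^{jd}\le\sqrt n$. The estimator is
$$\widehat r_n=\Phi_J*\widehat\sigma_n,\tag{8}$$
where $J$ is the largest $j\in(j_0,j_1]$ such that
$$\|\Delta_j*\widehat\sigma_n\|_2\ge\Lambda_j:=\frac{2^{jd}\lambda^2}{\sqrt n},$$
and $J=j_0$ if there is no such $j$.

Tests on whole levels were used by Kerkyacharian, Picard and Tribouley [11]. What matters here is the size of $\Lambda_j$: apart from logarithms, it exceeds the noise level $\sqrt{2^{jd}/n}$ by the factor $2^{jd/2}$.

Write $\zeta=\widehat\sigma_n-r\,dx$ and $r_j=\Delta_j*r$. Put $w^j=r_j1_{Q'}/\|r_j\|_{L^2(Q')}$, with $0/0=0$.

**LEMMA 3.1.** *There is an event $\Omega_n$ with $\mathbb P(\Omega_n^c)\lesssim e^{-c\lambda^2}$ on which, for all $j_0\le j\le j_1$ and $1\le p\le\infty$,*
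$$\|\Phi_j*\zeta\|_p\lesssim\lambda\sqrt{2^{jd}/n},\qquad F_{j,w^j}(\zeta)\lesssim\lambda^2/\sqrt n.\tag{9}$$
*The constants are uniform over all $g$ satisfying (A).*

*Proof.* The variables $Z_i=\mu\rho(Y_i)1_Q(X_i)/(\omega(X_i,Y_i)h(X_i))$ are bounded, and $\mathbb EZ_i\phi(X_i)=\int r\phi$ by (1). With $\zeta'=n^{-1}\sum Z_i\delta_{X_i}-r\,dx$,
$$\zeta=\frac{\widehat\mu_n}\mu\zeta'+\Big(\frac{\widehat\mu_n}\mu-1\Big)r\,dx .$$
Since $\mathbb E\widehat\mu_n^{-1}=\mu^{-1}$, Hoeffding's inequality gives $|\widehat\mu_n/\mu-1|\lesssim\lambda/\sqrt n$ outside an event of probability $2e^{-c\lambda^2}$. Also $\|\Phi_j*r\|_p\lesssim1$ and $F_{j,w^j}(r\,dx)\lesssim j\lesssim\lambda$. It therefore suffices to prove (9) for $\zeta'$.

For fixed $x$, $\Phi_j*\zeta'(x)$ is an average of independent centred variables whose absolute values and variances are $\lesssim2^{jd}$. By Bernstein's inequality, its modulus exceeds $\lambda\sqrt{2^{jd}/n}$ with probability at most $2e^{-c\lambda^2}$. Its Lipschitz constant in $x$ is $\lesssim n$. A grid of mesh $n^{-2}$ in $Q'$, together with (5), gives the first bound.

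For $t\in I_j$, the function $\zeta'*w^j_{t,R}$ is supported in a set of volume $\lesssim t^{-d}$, and $\mathbb E\|\zeta'*w^j_{t,R}\|_2^2\lesssim t^d/n$. By the Cauchy–Schwarz inequality, $\mathbb EF_{j,w^j}(\zeta')\lesssim j/\sqrt n$. Changing one observation changes $F_{j,w^j}(\zeta')$ by $O(j/n)$. McDiarmid's inequality yields $F_{j,w^j}(\zeta')\lesssim j\lambda/\sqrt n$ outside an event of probability $e^{-c\lambda^2}$.

Only polynomially many events have been discarded, so the lemma follows. □

On $\Omega_n$ we have $\|\Delta_j*\zeta\|_2\le\Lambda_j/4$ for $j_0<j\le j_1$. For $j>j_1$ we have $\Lambda_j\ge\lambda^2\ge\|r_j\|_2$. Together with (5), this shows that on $\Omega_n$
$$\|r_j\|_2\le2\Lambda_j\ \text{ for all }j>J,\qquad\|r_J\|_{L^2(Q')}\ge\Lambda_J/2\ \text{ if }J>j_0.\tag{10}$$

**THEOREM 1.** *Assume (A). With probability one, $\|\widehat r_n-r\|_B\to0$ for all admissible spaces $B$ that contain $r$. For each such $B$ and each $\gamma>0$,*
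$$\lim_{n\to\infty}\mathbb E\|\widehat r_n-r\|_B^\gamma=0.$$

*Remark 1.* Neither the estimator nor the exceptional null set depends on $B$. The choices $B=L^p$ and $B=C_0$ give the two kinds of consistency considered in [10].

*Remark 2.* Compact support is not assumed in [10], but the condition $h\gtrsim1$ used there can hold only on a set of finite measure. If $r$ does not vanish outside $Q$, one may replace $1_Q$ in $\widehat\sigma_n$ by a smooth cut-off $\chi$ supported in $Q$. Theorems 1 and 2 then hold for $\chi r$, with the same proofs.

*Proof.* Work on $\Omega_n$, with constants depending on $B$. By Lemma 2.1 and (9),
$$\|\Phi_0*\zeta\|_B\lesssim\|\Phi_{j_0}*\zeta\|_B\lesssim\|\Phi_{j_0+1}\|_B\|\Phi_{j_0}*\zeta\|_1\le n^{-1/2+o(1)}.$$
If $J>j_0$, apply Lemma 2.2 with $\phi=r_J$, $w=w^J$ and $\sigma=\zeta$. Since $\langle r_J,w^J\rangle\ge\Lambda_J/2$ by (10),
$$\|(\Phi_J-\Phi_0)*\zeta\|_B\lesssim\frac{2^{Jd}\lambda^2/\sqrt n}{\Lambda_J}\,\|r_J\|_B=\|r_J\|_B .$$
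Now $\widehat r_n-r=\Phi_J*\zeta+(\Phi_J*r-r)$. So, whether or not $J=j_0$,
$$\|\widehat r_n-r\|_B\lesssim\sup_{j\ge J-1}\|\Phi_j*r-r\|_B+n^{-1/3}.\tag{11}$$
As $J\ge j_0\to\infty$, Lemma 2.1 bounds the right side by a deterministic sequence tending to zero.

The events $\Omega_n$ do not depend on $B$, so the Borel–Cantelli lemma proves the first claim. Outside $\Omega_n$ we still have $\|\widehat r_n\|_B\lesssim\max_{j\le j_1}\|\Phi_j\|_B\lesssim n^{C_B}$. Since $\mathbb P(\Omega_n^c)$ decays faster than every power of $n$, the second claim follows. □

We turn to the accuracy of (8). Fix $1\le p,q\le\infty$, $s>d/q$ and $L>0$. For any estimator put
$$\mathcal R_n(\widetilde r_n)=\sup\big\{\mathbb E\|\widetilde r_n-r\|_p:\ g\text{ satisfies (A)},\ \|r\|_{s,q}\le L\big\},$$
where $\omega$, $\rho$ and $h$ are held fixed.

**THEOREM 2.** *For all such $p,q,s,L$, and with $\alpha$ given by (4),*
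$$\mathcal R_n(\widehat r_n)\lesssim n^{-\alpha}\ln^3n .$$

*Remark 3.* The estimator uses none of $p,q,s,L$. On Hölder balls ($q=\infty$) the exponent is $s/(2s+2d)$ for $p\le2+2d/s$, and it is $s/(2s+3d)$ for the uniform norm.

*Proof.* Since $\|\widehat r_n\|_p\lesssim\sqrt n$, the event $\Omega_n^c$ is negligible. We bound the two parts of the error on $\Omega_n$.

*The approximation error.* Put $\vartheta=2\alpha\in(0,1)$ and $1/\gamma=\vartheta/2+(1-\vartheta)/q$. For $j>J$, Hölder's inequality and (10) give
$$\|r_j\|_\gamma\le\|r_j\|_2^\vartheta\|r_j\|_q^{1-\vartheta}\lesssim(\lambda^4/n)^\alpha\,2^{j(\vartheta(s+d)-s)} .$$
If $p\le\gamma$, then $\|r_j\|_p\lesssim\|r_j\|_\gamma+1/n$ by (5), and $\vartheta(s+d)-s\le0$ by (4). If $p>\gamma$, we use (6), and the exponent of $2^j$ becomes
$$\vartheta(s+d)-s+\frac d\gamma-\frac dp=\vartheta\Big(s'+\frac{3d}2\Big)-\Big(s'+\frac dp\Big)\le0 .$$
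Thus $\|r_j\|_p\lesssim(\lambda^4/n)^\alpha$ for all $j>J$.

By (5) and (6) we also have $\|r_j\|_p\lesssim2^{-js'}$. So the levels with $2^{js'}>n$ contribute $O(1/n)$ in total, and
$$\|r-\Phi_J*r\|_p\le\sum_{j>J}\|r_j\|_p\lesssim\lambda^{1+4\alpha}n^{-\alpha}\le\lambda^3n^{-\alpha}.$$

*The stochastic error.* By (9), it suffices to show that $\sqrt{2^{Jd}/n}\lesssim n^{-\alpha}$. This is clear if $J=j_0$, so let $J>j_0$.

If $q\ge2$, then (10) gives $\Lambda_J\lesssim2^{-Js}$. Hence $2^{J(2s+2d)}\lesssim n$ and $\sqrt{2^{Jd}/n}\lesssim n^{-s/(2s+2d)}$.

If $q<2$, then (10) and (6) give $\Lambda_J\lesssim2^{-J(s'+d/2)}$. Hence $2^{J(2s'+3d)}\lesssim n$ and $\sqrt{2^{Jd}/n}\lesssim n^{-(s'+d)/(2s'+3d)}$. Both bounds are at most $n^{-\alpha}$. □

## 4. ARBITRARY ESTIMATORS AND LOWER BOUNDS

In this section we add the assumption

**(B)** the sets $\{\rho>0\}$ and $\{\rho<0\}$ both have positive Lebesgue measure.

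An estimator is any measurable map from the sample to $L^1_{\rm loc}(\mathbb R^d)$. We put $\|\phi\|_B=\infty$ for $\phi\notin B$, and use outer probability where necessary.

By (B), there is a density $\pi$ on $\mathbb R$ with $\int\rho\pi=0<\int\rho^2\pi$. Put $\tau=\rho/\int\rho^2\pi$ and $L_0=\min\{L,1/(2\|\tau\|_\infty)\}$. If $u$ is supported in $Q$ and $\|u\|_\infty\le L_0$, then
$$g_u(x,y)=h(x)\pi(y)\big(1+u(x)\tau(y)\big)$$
satisfies (A) and has regression function $u$. The observations have density
$$f_u=f_0\,\frac{1+u\tau}{1+\int u\tau f_0}.\tag{12}$$
Let $\mathbb P_u$ be their law. For $n$ observations, the total variation distance between $\mathbb P_u$ and $\mathbb P_{u'}$ is $\lesssim n\|u-u'\|_\infty$. Write $[u]=\|u\|_{s,q}+\|u\|_\infty$ and
$$\mathcal U=\{u\in C_c^\infty((0,1)^d):[u]<L_0\}.$$

Fix an integer $m\ge d$. Let $\|w\|_{C^m}$ be the supremum of the operator norms of the differentials of $w$ of orders $0,\dots,m$. For an invertible matrix $A$ define
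$$\nu(A)=\max(1,\|A\|)^m\max(1,\|A^{-1}\|)^d,\qquad T_{A,y}u=\frac{u(A\,\cdot+y)}{\nu(A)} .$$
The weight $\nu$ is submultiplicative, and each $T_{A,y}$ is a contraction on $C^m$ and on every $L^p$. Let $\mathcal T$ be either the family of all $T_{A,y}$ or the family of translations. Define
$$\mathcal C_n(v)=\Big\{\sum_{i=1}^\infty t_iT_iv+w+z:\ T_i\in\mathcal T,\ \sum|t_i|\le1,\ \|w\|_{C^m}\le1,\ \|z\|_\infty\le n^{-6}\Big\}.$$

The following lemma reduces both lower bounds to a statement about one sample size. The space in its proof is an atomic space generated by orbits, a construction familiar from Feichtinger and Gröchenig [8].

**LEMMA 4.1.** *Suppose that for every $u\in\mathcal U$ and $K\ge1$ there are $n\ge K$ and $v$ such that*
$$u+v\in\mathcal U,\qquad[v]\le1/K,\qquad\mathbb P_{u+v}\{\widetilde r_n\in K\mathcal C_n(v)\}\le1/K.\tag{13}$$
*Then there are a function $r$ supported in $Q$, with $[r]\le L_0$, and a Banach space $B$ containing $r$, such that:*

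1. *the embeddings $\mathcal S\subset B\subset L^1\cap C_0$ are continuous, and $\mathcal S$ is dense in $B$;*
2. *every $T\in\mathcal T$ is a contraction on $B$;*
3. *$\|\widetilde r_n\|_B\to\infty$ in $\mathbb P_r$-probability along a subsequence.*

*Proof.* Start with $u_0=0$ and $n_0=1$. At step $l\ge1$, apply (13) to $u_{l-1}$ with
$$K_l=4^ln_{l-1}^6\Big(1+\sum_{i<l}\|v_i\|_{C^m}\Big).$$
This gives $n_l$ and $v_l$. Put $u_l=u_{l-1}+v_l$ and $r=\sum_lv_l$. Then $[r]\le L_0$, and
$$2^i\|v_i\|_\infty\le2^{-i}n_l^{-6}\qquad(i>l\ge0).\tag{14}$$

Let $E$ be the closure of $\mathcal S$ in the norm $\|w\|_1+\|w\|_{C^m}$. Let $B$ consist of all sums
$$\phi=w+\sum_it_i\,2^{l_i}T_iv_{l_i},\qquad w\in E,\quad T_i\in\mathcal T,\quad\sum|t_i|<\infty,$$
normed by the infimum of $\|w\|_E+\sum|t_i|$. By (14), the sums converge in $L^1\cap C_0$. So $B$ is the quotient of the direct sum of $E$ and an $\ell^1$ space by a closed subspace, and it is a Banach space. Finite sums with $w\in\mathcal S$ are Schwartz functions and are dense. This proves 1, and 2 follows from the submultiplicativity of $\nu$. Moreover $r=\sum2^{-l}(2^lv_l)\in B$.

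Suppose $\|\phi\|_B<l$, and take a representation with $\|w\|_E+\sum|t_i|<l$. Then:

- $w$ and the terms with $l_i<l$ have total $C^m$ norm at most $K_l$;
- in the terms with $l_i=l$, the coefficients $2^lt_i$ have absolute sum at most $K_l$;
- the remaining terms have total uniform norm at most $K_ln_l^{-6}$, by (14).

Hence $\phi\in K_l\mathcal C_{n_l}(v_l)$. Since $\|r-u_l\|_\infty\le n_l^{-6}$,
$$\mathbb P_r\{\|\widetilde r_{n_l}\|_B<l\}\le1/K_l+O(n_l^{-5})\to0 .\qquad\square$$

**THEOREM 3.** *Assume (A) and (B), and let $1\le p,q\le\infty$, $s>d/q$ and $L>0$. Let $\widetilde r_n$ be any estimators with*
$$\liminf_{n\to\infty}\,n^\alpha(\ln n)^3\,\mathcal R_n(\widetilde r_n)=0.\tag{15}$$
*Then there are a density $g$ satisfying (A), with $\|r\|_{s,q}\le L$, and an admissible space $B$ containing $r$, such that $\|\widetilde r_n\|_B\to\infty$ in probability along a subsequence. In particular, every simultaneously consistent sequence satisfies $\mathcal R_n(\widetilde r_n)\gtrsim n^{-\alpha}\ln^{-3}n$ for large $n$.*

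*Remark 4.* The exponent (2) is strictly larger than $\alpha$. So the theorem applies to every estimator that attains the classical rate, up to logarithms, on a single such Besov ball. The space $B$ lies in $L^1\cap C_0$ and is invariant under all invertible affine changes of variable. It depends on the estimator, and we do not claim that it is one of the classical spaces.

*Remark 5.* The proof constructs a random linear functional that is near $0$ on the whole affine orbit of a perturbation of the signal, and near $1$ at the estimator. Correlating an estimator with the score is an idea from lower bounds in differential privacy: see the fingerprinting lemma of Bun, Steinke and Ullman [1] and the score attack of Cai, Wang and Zhang [2]. Here the score term is balanced against a second term so that the two cancel on the orbit.

*Proof.* Let $\mathcal T$ be the family of all $T_{A,y}$, with $m>6(2s+3d)$. Since $t^d\nu(tR)=\max(1,t)^{m+d}$, the space of Lemma 4.1 is admissible. It remains to verify (13). Fix $u$ and $K$, on which constants may now depend. Let $n\to\infty$ along a subsequence on which the quantity in (15) tends to zero.

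*Step 1: a random perturbation.* If the first term in (4) is the minimum, take
$$N=\lfloor n^{1/(2s+2d)}\rfloor,\qquad D=N^d,\qquad k=D.$$
Otherwise take
$$N=\lfloor n^{1/(2s'+3d)}\rfloor,\qquad D=N^d,\qquad k=\lambda^2.$$
In both cases put
$$b=\frac1\lambda\sqrt{\frac Dn},\qquad a=\frac{Db}{\lambda\sqrt k}.$$
Then $a\sim\lambda^{-2}N^{-s}$ in the first case and $a\sim\lambda^{-3}N^{-s'}$ in the second. In both cases $\lambda^2\le k\le D\le\sqrt n$, $N^{-m}\le n^{-6}$, $a\to0$ and $b/a\to0$. Moreover
$$N^s\big(a(k/D)^{1/q}+b\big)\lesssim\lambda^{-1},\qquad a(k/D)^{1/p}\gtrsim\lambda^{-3}n^{-\alpha}.\tag{16}$$

Choose $\psi\in C_c^\infty((0,1)^d)$ with $\|\psi\|_2=1$, orthogonal to all polynomials of degree less than $m$. For $i\in\{0,\dots,N-1\}^d$ put
$$\psi_i=\psi(N\cdot-i),\qquad c_i(\phi)=D\int\phi\psi_i .$$
The $\psi_i$ are supported in disjoint cells of side $1/N$. We have $c_i(\psi_j)=\delta_{ij}$ and
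$$\|c(\phi)\|_{\ell^\gamma}\lesssim D^{1/\gamma}\|\phi\|_{L^\gamma(Q)}\quad(1\le\gamma\le\infty),\qquad|c_i(w)|\lesssim n^{-6}\|w\|_{C^m}.\tag{17}$$

Let all the variables $\eta_i,\theta_i$ be independent. Each $\theta_i$ is uniform on $[-1,1]$. Each $\eta_i$ takes the values $1$ and $-1$ with probability $k/(2D)$ each, and is $0$ otherwise. Set
$$\beta_i=a\eta_i+b\theta_i,\qquad v=\sum_i\beta_i\psi_i .$$
Given $(\eta,\theta)$, draw the data from $\mathbb P_{u+v}$. This is legitimate because $\|v\|_\infty\lesssim a\to0$.

By Chebyshev's inequality, the event $\mathcal E=\{|\sum\eta_i^2-k|\le k^{2/3}\}$ has probability tending to one. On $\mathcal E$, (7) and (16) give $[v]\to0$ uniformly, so $u+v\in\mathcal U$. Also on $\mathcal E$, for every $T\in\mathcal T$,
$$\|c(Tv)\|_{\ell^2}\lesssim\sqrt D\|v\|_2=\|\beta\|_{\ell^2}\lesssim a\sqrt k+b\sqrt D\lesssim Db/\lambda.\tag{18}$$

Let $\mathcal L=\prod_{l=1}^nf_{u+v}(X_l,Y_l)$ be the likelihood, and put
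$$S_i=\frac{\partial\ln\mathcal L}{\partial\theta_i},\qquad G_i=(1-\theta_i^2)S_i-2\theta_i .$$
By (12), $S_i$ is the sum over $l$ of the variables
$$\frac{b\,\psi_i(X_l)\tau(Y_l)}{1+(u+v)(X_l)\tau(Y_l)},\tag{19}$$
each centred at its conditional mean given $(\eta,\theta)$. Our functional is
$$\ell(\phi)=\frac1{ka}\sum_i\eta_ic_i(\phi)+\frac3{2Db}\sum_iG_ic_i(\phi).\tag{20}$$
Since $\sum|S_i|\lesssim nb$ and $D/b\le n$, we always have
$$|\ell(\phi)|\lesssim n\max_i|c_i(\phi)|.\tag{21}$$

*Step 2: $\sup_{T\in\mathcal T}|\ell(Tv)|\to0$ in probability.* Fix $T=T_{A,y}$. With $\gamma_i=\eta_i/(ka)-3\theta_i/(Db)$, write $\ell(Tv)=H_1+H_2$, where
$$H_1=\sum_{i,j}c_i(T\psi_j)\gamma_i\beta_j,\qquad H_2=\frac3{2Db}\sum_i(1-\theta_i^2)S_i\,c_i(Tv).$$
Every product $\gamma_i\beta_j$ is centred. This is clear for $i\ne j$, and on the diagonal
$$\mathbb E\gamma_i\beta_i=\frac1{ka}\cdot\frac{ak}D-\frac3{Db}\cdot\frac b3=0 .$$
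Using $|\beta_j|\le2a$ and $\mathbb E\beta_j^2\le a^2k/D+b^2$, we find for all $i,j$
$$|\gamma_i\beta_j|\lesssim\frac1k+\frac a{Db}\lesssim\lambda^{-2},\qquad D\,\mathbb E(\gamma_i\beta_j)^2\lesssim\frac1k+\frac{a^2k}{D^2b^2}+\frac1D\lesssim\lambda^{-2}.$$

Call a pair $(i,j)$ active if $c_i(T\psi_j)\ne0$. For such a pair, the image of cell $i$ under $x\mapsto Ax+y$ meets cell $j$. Each index therefore occurs in $O(\nu(A))$ active pairs. Greedy colouring splits the active pairs into $O(\nu(A))$ classes, within each of which distinct pairs have no index in common.

Since $|c_i(T\psi_j)|\lesssim1/\nu(A)$, the variable $H_1$ is an average, over the classes, of sums of at most $D$ independent centred terms. In each sum the terms are $O(\lambda^{-2})$ and the total variance is $O(\lambda^{-2})$. Bernstein's bound for the moment generating function, and convexity of the exponential, give
$$\mathbb Ee^{xH_1}\le e^{Cx^2/\lambda^2}\qquad(|x|\le c\lambda^2).$$

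Given $(\eta,\theta)\in\mathcal E$, (19) shows that $H_2$ is a sum of $n$ independent centred terms of size $\lesssim a/D\lesssim\lambda^{-2}$. Each cell has probability $\lesssim1/D$. By (18), the total variance is
$$\lesssim nD^{-3}\|c(Tv)\|_{\ell^2}^2\lesssim\frac{nb^2}{D\lambda^2}\le\lambda^{-2}.$$
So $H_2$ satisfies the same exponential bound conditionally. For $0<\delta\le1$ we obtain
$$\mathbb P\big(\mathcal E\cap\{|\ell(Tv)|>\delta\}\big)\le4e^{-c\delta^2\lambda^2}.\tag{22}$$

We now make this uniform in $T$. If $\nu(A)>n^2$, then $\|Tv\|_\infty\le n^{-2}$. Otherwise $\|A\|\le n^2$, and $Tv$ vanishes on $Q$ unless $|y|\lesssim n^2$. For $x\in Q$, the value $Tv(x)$ is a Lipschitz function of the triple $(A,y,1/\nu(A))$, with constant $O(N)$.

Hence there is a deterministic set of $n^{O(1)}$ operators $T'\in\mathcal T$ such that every $Tv$ is within $n^{-2}$ of $0$ or of some $T'v$, uniformly on $Q$. By (17) and (21), this approximation changes $\ell$ by $O(1/n)$. A union bound in (22) completes the step.

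*Step 3: the first term of $\ell(\widetilde r_n)$ tends to $1$ in probability.* On $\mathcal E$,
$$\frac1{ka}\sum_i\eta_ic_i(u+v)=\frac1k\sum_i\eta_i^2+O\Big(\frac{b+n^{-6}}a\Big)\to1 .$$
Also on $\mathcal E$, Hölder's inequality and (17) give
$$\frac1{ka}\Big|\sum_i\eta_ic_i(\widetilde r_n-u-v)\Big|\lesssim\frac{\|\widetilde r_n-u-v\|_p}{a(k/D)^{1/p}} .$$
By (16), the conditional mean of the right side is $\lesssim\lambda^3n^\alpha\mathcal R_n(\widetilde r_n)$, which tends to zero.

*Step 4: the second term.* On $\mathcal E\cap\{\widetilde r_n\in K\mathcal C_n(v)\}$, (17) and (18) give $\|c(\widetilde r_n)\|_{\ell^2}\le C_1Db/\lambda$ for a constant $C_1$. Let $e=c(\widetilde r_n)$ whenever this inequality holds, and $e=0$ otherwise. The vector $e$ is a function of the data alone.

Let $\mathbb E'$ denote expectation given $\eta$ and the data. The conditional density of $\theta$ on $[-1,1]^D$ is proportional to $\mathcal L$, and $G_i\mathcal L=\partial_i((1-\theta_i^2)\mathcal L)$. For smooth $H(\theta)$, integration by parts therefore gives
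$$\mathbb E'[HG_i]=-\mathbb E'[(1-\theta_i^2)\partial_iH].$$
Applying this with $H=G_j$ and with $H=\theta_i$, we get
$$\mathbb E'[G_iG_j]=-\mathbb E'\big[(1-\theta_i^2)(1-\theta_j^2)\,\partial_i\partial_j\ln\mathcal L\big]+4\delta_{ij}\mathbb E'\theta_i^2 .$$

Let $n_i$ be the number of observations in cell $i$. The numerators in (12) contribute to $-\nabla^2\ln\mathcal L$ a diagonal matrix with entries at most $Cb^2n_i$. The denominators contribute a negative semidefinite matrix. Thus
$$\mathbb E'\Big(\sum_ie_iG_i\Big)^2\le\|e\|_{\ell^2}^2\big(Cb^2\max_in_i+4\big).$$
Given $(\eta,\theta)$, the $n_i$ are binomial with means $\lesssim n/D$. Since $n/D\ge\sqrt n$, Chernoff's bound gives $\mathbb E\max n_i\lesssim n/D\le b^{-2}$. We conclude that
$$\mathbb E\Big(\frac1{Db}\sum_ie_iG_i\Big)^2\lesssim\lambda^{-2}.\tag{23}$$

*Step 5: conclusion.* Consider the event $\mathcal E\cap\{\widetilde r_n\in K\mathcal C_n(v)\}$. By Step 3 and (23), $\ell(\widetilde r_n)$ coincides there with a variable that tends to $1$ in probability. On the same event, (17), (21) and the definition of $\mathcal C_n(v)$ give
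$$|\ell(\widetilde r_n)|\le K\sup_{T\in\mathcal T}|\ell(Tv)|+O(n^{-5}),$$
and the right side tends to $0$ in probability by Step 2. The event is therefore contained in a measurable event whose probability tends to zero. By Fubini's theorem, for large $n$ some value $(\eta,\theta)\in\mathcal E$ gives a function $v$ satisfying (13). □

Finally we show what happens without rotations and dilations. Call a Banach space $B$ *homogeneous* if $\mathcal S\subset B\subset\mathcal S'$ continuously, $\mathcal S$ is dense, and translations are isometries.

**THEOREM 4.** *Assume (A).*

1. *The estimator $\Phi_{j_0}*\widehat\sigma_n$ converges to $r$, almost surely and in mean, in every homogeneous space containing $r$.*
2. *Assume also (B), and let $p,q,s,L$ be as in Theorem 3. If $\liminf n^\delta\mathcal R_n(\widetilde r_n)=0$ for some $\delta>0$, then there are a density $g$ satisfying (A), with $\|r\|_{s,q}\le L$, and a homogeneous space $B$ containing $r$, such that $\|\widetilde r_n\|_B\to\infty$ in probability along a subsequence.*

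*Proof.* Lemma 2.1 uses only translations. So the proof of Theorem 1, with $J$ replaced by $j_0$, gives part 1.

For part 2 we may assume $\delta\le1$. We verify (13) with $\mathcal T$ the family of translations and $m>\max(d,12s/\delta)$. Fix $u$ and $K$, and let $n\to\infty$ along a subsequence with $n^\delta\mathcal R_n(\widetilde r_n)\to0$.

The Rudin–Shapiro polynomials [16] have $M=2^l$ consecutive coefficients $\pm1$ and modulus at most $\sqrt{2M}$ on the unit circle. Taking real parts, normalising, and changing the sign if necessary, we obtain nonzero reals $\sigma_1,\dots,\sigma_M$ with
$$\sup_t\Big|\sum_{i=1}^M\sigma_i\cos(it)\Big|\le1,\qquad\Sigma:=\sum_{\sigma_i>0}\sigma_i\ge8K .$$
Choose $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi^2=2$. Put $N=\lfloor n^{\delta/(2s)}\rfloor$, $a=n^{-\delta}$ and $\chi_i(x)=\chi(x)\cos(iNx_1)$. For $0\le b\le n^{-2}$ define
$$v_b=a\sum_{\sigma_i>0}\chi_i+b\sum_{\sigma_i<0}\chi_i,\qquad\ell_\pm(\phi)=\sum_{\pm\sigma_i>0}\sigma_i\int\phi\chi_i .$$
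By (7), $[v_b]\lesssim aN^s\to0$.

For $n^{-4}\le b\le n^{-2}$ put $\ell^b=\ell_+/a+\ell_-/b$. Integrating by parts $m$ times and using $N^{-m}\le n^{-6}$, we find, uniformly in $y$ and $b$,
$$\ell^b(v_b(\cdot+y))=\frac12\int\chi(x)\chi(x+y)\,dx\;\sum_i\sigma_i\cos(iNy_1)+O(n^{-2}).$$
Likewise $\ell^b(w+z)=O(n^{-2})$ when $\|w\|_{C^m}\le1$ and $\|z\|_\infty\le n^{-6}$. Hence $|\ell^b|\le2K\le\Sigma/4$ on $K\mathcal C_n(v_b)$ for large $n$.

Under $\mathbb P_{u+v_0}$, the risk bound gives $\ell_+(\widetilde r_n)/a\to\Sigma$ in probability. Outside an event of vanishing probability that does not depend on $b$, the relation $\widetilde r_n\in K\mathcal C_n(v_b)$ therefore implies
$$b\Sigma/2\le|\ell_-(\widetilde r_n)|\le3b\Sigma/2 .$$
The values $b=4^{-l}n^{-2}$, $1\le l\le\lambda$, lie in $[n^{-4},n^{-2}]$, and for them these last events are disjoint. So one of these values satisfies
$$\mathbb P_{u+v_0}\{\widetilde r_n\in K\mathcal C_n(v_b)\}=o(1).$$
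The total variation distance between $\mathbb P_{u+v_0}$ and $\mathbb P_{u+v_b}$ is $O(nb)=o(1)$. Thus (13) holds with $v=v_b$, and Lemma 4.1 completes the proof. □
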